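# Limits of Augmented Sparsity for Matrix Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several vector cones have barriers whose Hessians become sparse once a few auxiliary variables are added. We ask which matrix cones have such a barrier, when the barrier, the basis and the auxiliary variables may all be chosen freely. For orthogonally invariant cones of $n\times n$ matrices, the answer is governed by the number $k$ of complementary eigenvalue pairs that fail to lie on a line. If $k=0$, the cone is of second-order type and a bounded number of dense vectors suffices. Otherwise every barrier, in every basis, forces a dense block of order $\Omega(nk)$ in a static LDL factorization, and this order is attained for smooth, positively curved cones. The factor therefore has $\Omega(n^4)$ entries for the semidefinite, root-determinant and Schatten $p$-norm cones with $p\ne2$. For cones with a semidefinite face, including the quantum relative entropy cone, we prove the same bound for every uniformly good approximation of the Hessian.

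## 1 Literature Review

An interior point method (IPM) for conic optimization spends most of its time factorizing a KKT matrix, one block of which is a scaled barrier Hessian. For a large cone this block is usually dense. For the second-order cone it is diagonal plus low rank [GS05], and ECOS restores sparsity by adding auxiliary variables [DCB13]. Chen and Goulart [CG23] named this property *augmented sparsity*. They established it for generalized power, power mean and relative entropy cones by computing the Hessians of particular barriers.

These three cones have matrix analogues, and good barriers are known for many matrix cones [CKV21, FS22]. Their Hessians are dense. However, a cone has many barriers, which need not share its symmetries, and a solver may also change the basis or add any number of auxiliary variables. We therefore ask: *which matrix cones have an augmented-sparse barrier at all?*

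Earlier work on semidefinite Newton systems gives upper bounds. Near a solution of rank $j$, the Hessian can be preconditioned with a correction of rank $O(nj)$ [TK02, ZL17]. For a sparsity graph of treewidth $\tau$, chordal conversion leaves dense blocks of order $O(\tau^2)$ in the Hessian [FKMN01, Zha23]. The closest lower bounds concern extended formulations: the size of their conic blocks [Faw19, Ave19, Sau20], or their total size for 0/1 sets of given treewidth [FMP18]. They do not constrain the Hessian of a barrier on the original cone. We know of no earlier fill-in bound that holds for all barriers.

Our contributions are: (1) a lower bound on fill-in for every orthogonally invariant cone, valid for all barriers and bases, with a matching upper bound for smooth, positively curved cones; (2) a lower bound for cones with a semidefinite face that also covers approximate Hessians. The second result shows that the order $nj$ above is optimal for the cone block, and that the order $\tau^2$ is optimal on every planar graph.

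Section 2 fixes the model and Section 3 develops the linear algebra. Section 4 treats cones with a semidefinite face, Section 5 treats orthogonally invariant cones, and Section 6 concludes.

**Notation.** We write $[d]=\{1,\dots,d\}$ and $T(x)=x(x+1)/2$ for real $x\ge0$, so $\dim\mathbb S^n=T(n)$. For $I,J\subset[d]$, the coordinate subspace is $\mathbb R^I$ and the submatrix is $H_{IJ}$. For a subspace $V\subset\mathbb R^n$, the symmetric matrices with range in $V$ form $\mathbb S(V)$. We set $E_{il}=e_ie_l^\top+e_le_i^\top$. A property is *generic* if it holds outside a proper algebraic subset.

## 2 Problem Description

Let $\mathcal K$ be a proper cone in a $d$-dimensional space, which we identify with $\mathbb R^d$ through an arbitrary basis. Gradients and the dual cone $\mathcal K^*$ are written in the dual basis.

### 2.1 Barriers and scalings

A *barrier* is a $C^2$ function on $\operatorname{int}\mathcal K$ that has a positive definite Hessian and tends to $+\infty$ at the boundary. LHSCB stands for logarithmically homogeneous self-concordant barrier. If $f$ is a $\nu$-LHSCB and $\|h\|_z^2=h^\top f''(z)h$, then [Nes04, Thms. 4.1.5 and 4.2.5]

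$$
\|h\|_z\le1\ \Longrightarrow\ z\pm h\in\mathcal K\ \Longrightarrow\ \|h\|_z\le\nu+2\sqrt\nu. \tag{1}
$$

Moreover, $-f'$ maps $\operatorname{int}\mathcal K$ bijectively onto $\operatorname{int}\mathcal K^*$, and the conjugate LHSCB has Hessian $f''(z)^{-1}$ at $-f'(z)$ [NN94].

**Definition 1 (Admissible Scaling).** A family $H(z)\succ0$, $z\in\operatorname{int}\mathcal K$, is an *admissible scaling* if there are an LHSCB $f$, a constant $\kappa$ and scalars $c(z)>0$ with $f''(z)\preceq c(z)H(z)\preceq\kappa f''(z)$ for all $z$.

This covers all multiples of LHSCB Hessians, and all preconditioners for them whose quality stays bounded near the boundary.

### 2.2 Augmentation and front size

Following [CG23], $H$ is *augmented-sparse* if

$$
H=D+B_+B_+^\top-B_-B_-^\top,\qquad D-B_-B_-^\top\succ0, \tag{2}
$$

where $D$ is sparse and $B_\pm$ have few columns, called the *dense vectors*. Our fill-in bounds allow more general representations.

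**Definition 2 (Front Size).** An *augmentation* of $H\succ0$ is a symmetric matrix of any order,

$$
M=\begin{bmatrix}D&B\\B^\top&C\end{bmatrix},\qquad C\text{ nonsingular},\qquad H=D-BC^{-1}B^\top .
$$

The *front size* of a sparsity pattern is the largest number of entries in a column of its symbolic LDL factor, minimized over orderings. Let $\operatorname{fr}(H)$ be the least front size of an augmentation of $H$. For a barrier $f$, let $\operatorname{fr}(f)$ be the least front size of one fixed pattern that contains an augmentation of $f''(z)$ for every $z$.

A pattern of front size $\omega$ has treewidth $\omega-1$. Its factor has at least $T(\omega)$ entries and takes $\Omega(\omega^3)$ operations to compute by elimination [Zha23, Prop. 2.3 and Cor. 2.6]. If $D$ is diagonal and there are $\rho$ dense vectors, then (2) gives front size at most $\rho+1$.

In the solvers of [DCB13, CG23], $-M$ is a principal submatrix of the KKT matrix, so lower bounds for $M$ apply to the whole system. Our bounds concern this approach. They do not concern methods that first eliminate the cone block by dense matrix formulas.

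## 3 Cuts and Defects

A *cut* is a partition $(I,J)$ of $[d]$. For $Z\subset[d]$, it is *$Z$-balanced* if each side contains at least a third of $Z$. Let $P$ be the coordinate projection onto $\mathbb R^I$. The *defect* of a subspace $L$ is the rank of the map $L\to\mathbb R^d/L$ induced by $P$:

$$
\operatorname{def}L=\dim(L+PL)-\dim L=\dim L-\dim(L\cap\mathbb R^I)-\dim(L\cap\mathbb R^J). \tag{3}
$$

This is the connectivity function of matroid theory. For subspaces of $\mathbb R^d\times\mathbb R^d$ we use $P\oplus P$ in place of $P$.

**Lemma 1.**

1. Both $L+L'$ and $L\cap L'$ have defect at most $\operatorname{def}L+\operatorname{def}L'$.
2. If a linear map $\phi$ intertwines the projections on its domain and target, then $\operatorname{def}\phi L\le\operatorname{def}L$. This includes deleting coordinates.
3. If $L\subset L'$, then $|\operatorname{def}L-\operatorname{def}L'|\le\dim L'-\dim L$.
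4. The graph of a symmetric matrix $H$ has defect $2\operatorname{rank}H_{IJ}$. If $H$ is nonsingular, then $\operatorname{rank}(H^{-1})_{IJ}=\operatorname{rank}H_{IJ}$.

*Proof.* The claim for sums and item 2 follow from $\operatorname{def}L=\dim((L+PL)/L)$. On $L\cap L'$, the conditions $Ph\in L$ and $Ph\in L'$ have codimension at most $\operatorname{def}L$ and $\operatorname{def}L'$, which gives the claim for intersections. Adding a vector to $L$ raises $\dim(L+PL)$ by $0$, $1$ or $2$, which gives item 3. The graph of $H$ has defect $\operatorname{rank}(HP-PH)=2\operatorname{rank}H_{IJ}$, and swapping the two factors turns it into the graph of $H^{-1}$. ∎

We will twice use a *grouping rule*: if no piece carries more than $2/3$ of the total weight, the pieces can be split into two groups that each carry at least $1/3$. Indeed, take a single piece of weight at least $1/3$ if there is one, and otherwise add pieces until $1/3$ is reached.

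The next lemma adapts the standard comparison of rank-width with treewidth [Oum08].

**Lemma 2.** Fix a pattern of front size $\omega$ and a set $Z\subset[d]$ with $|Z|\ge2$. There is a $Z$-balanced cut such that $\operatorname{rank}H_{IJ}\le\omega$ for every $H\succ0$ with an augmentation in that pattern.

*Proof.* A graph of treewidth $\omega-1$ has a set $S$ of at most $\omega$ vertices such that each component of the remainder contains at most half of $Z$ [RS86]. Apply the grouping rule to these components and the single vertices of $S$. This partitions the indices of the augmentation $M$ and induces a $Z$-balanced cut of $[d]$.

Every nonzero of the off-diagonal block of $M$ lies in one of the $|S|$ rows or columns indexed by $S$. That block therefore has rank at most $\omega$. Now $M$ is nonsingular and $H^{-1}$ is the leading block of $M^{-1}$, so two applications of Lemma 1(4) finish the proof. ∎

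We next show that no basis comes close to splitting a generic subspace $\mathbb S(V)$. The first step is a numerical form of Green's hyperplane restriction theorem for quadrics [Gre89]. We give a direct proof by a maximal-rank argument in the style of Flanders [Fla62].

**Lemma 3.** Let $A\subset\mathbb S^n$ be a subspace with $\dim A\le T(\alpha)$, and let $j$ be an integer with $0\le j\le\alpha\le n$. For generic $V$ of codimension $j$,

$$
\dim(A\cap\mathbb S(V))\le T(\alpha-j)=T(\alpha)-j\alpha+\tfrac12j(j-1).
$$

*Proof.* The dimension is smallest for generic $V$, so it suffices to find one $V$. By induction we may take $j=1$, and we may assume $A\ne0$.

Choose $v$ so that $q=\dim Av$ is maximal and $v^\top Xv\ne0$ for some $X\in A$. Both conditions are generic. Put $A'=\{X\in A:Xv=0\}=A\cap\mathbb S(v^\perp)$, so that $\dim A'=\dim A-q$.

Let $X_1v,\dots,X_qv$ be a basis of $Av$, with $X_i\in A$. For $X\in A'$, any vector $u$ and $\epsilon\ne0$, the $q+1$ vectors

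$$
X_1(v+\epsilon u),\ \dots,\ X_q(v+\epsilon u),\ Xu
$$

lie in $A(v+\epsilon u)$, so they are dependent. Letting $\epsilon\to0$ gives $Xu\in Av$. Hence $A'\subset\mathbb S(Av\cap v^\perp)$ and $\dim A'\le T(q-1)$.

If $q\le\alpha$, this is at most $T(\alpha-1)$. If $q\ge\alpha$, then $\dim A'\le T(\alpha)-\alpha=T(\alpha-1)$. ∎

**Lemma 4.** Let $\iota:\mathbb S^n\to\mathbb R^d$ be linear and injective, and let $1\le j\le n/2$. There is a set $Z\subset[d]$ of size $T(n)$ such that, for generic $V$ of codimension $j$, every $Z$-balanced cut satisfies

$$
\operatorname{def}\iota(\mathbb S(V))\ \ge\ \tfrac18\,j\,(3n+1-4j).
$$

*Proof.* Choose $Z$ so that restriction to the coordinates in $Z$ is bijective on $\iota(\mathbb S^n)$. By Lemma 1(2) we may assume $Z=[d]$.

Write $|I|=T(\alpha)=\theta T(n)$ and $|J|=T(\beta)=(1-\theta)T(n)$, where $\frac13\le\theta\le\frac23$. Since $T(n)/3\ge T(n/2)$ for $n\ge2$, we have $\alpha,\beta\ge j$. Also $(\alpha+\frac12)^2\ge\theta(n+\frac12)^2$, and similarly for $\beta$. Therefore

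$$
\alpha+\beta+1\ge\Big(\sqrt{1/3}+\sqrt{2/3}\Big)\big(n+\tfrac12\big)\ge\tfrac{11}8\big(n+\tfrac12\big).
$$

A generic $V$ satisfies Lemma 3 for all coordinate subspaces at once. By (3), the defect is at least

$$
T(n-j)-T(\alpha-j)-T(\beta-j)=j(\alpha+\beta-n)-\tfrac12j(j-1)\ge\tfrac18j(3n+1-4j).\qquad∎
$$

## 4 Cones with a Semidefinite Face

### 4.1 Fill-in

An admissible scaling detects the linear span of every face.

**Lemma 5.** Let $H(\cdot)$ be admissible, and let $\mathcal F$ be a face of $\mathcal K$ with span $L$. Let $z$ lie in the relative interior of $\mathcal F$, and let $e\in\operatorname{int}\mathcal K$. For disjoint $I,J\subset[d]$ and all small $\epsilon>0$,

$$
\operatorname{rank}H(z+\epsilon e)_{IJ}\ge\dim(L\cap\mathbb R^{I\cup J})-\dim(L\cap\mathbb R^I)-\dim(L\cap\mathbb R^J).
$$

*Proof.* Normalize so that $c(\cdot)=1$ in Definition 1, and let $|\cdot|_\epsilon$ be the norm defined by $H(z+\epsilon e)$. Two facts follow from (1).

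- On $L$ we have $|h|_\epsilon\le C\|h\|$ uniformly in $\epsilon$, because $z\pm h\in\mathcal F$ for all short $h\in L$.
- If $h^\epsilon\to h$ as $\epsilon\to0$ and $|h^\epsilon|_\epsilon\le C'$, then $z\pm h/C'\in\mathcal K$. Since $\mathcal F$ is a face, $h\in L$.

Suppose the rank is at most $r$ along a sequence $\epsilon\to0$. The subspaces

$$
L_\epsilon=\{h\in L\cap\mathbb R^{I\cup J}:H(z+\epsilon e)_{IJ}\,h_J=0\}
$$

have codimension at most $r$ in $L\cap\mathbb R^{I\cup J}$. A subsequence converges to a subspace $L_0$ with the same property.

Given $h\in L_0$, take $h^\epsilon\in L_\epsilon$ tending to $h$. Then $|h^\epsilon_I|_\epsilon^2+|h^\epsilon_J|_\epsilon^2=|h^\epsilon|_\epsilon^2$, which is bounded by the first fact. The second fact gives $h_I,h_J\in L$. Hence $L_0\subset(L\cap\mathbb R^I)\oplus(L\cap\mathbb R^J)$, and comparing dimensions bounds $r$ from below. ∎

**Theorem 1.** Suppose $\mathcal K$ or $\mathcal K^*$ has a face linearly isomorphic to $\mathbb S^n_+$, with $n\ge2$. In every basis, every admissible scaling has a point $z$ with

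$$
\operatorname{fr}(H(z))\ge\frac{n^2-1}{16}.
$$

*Proof of Theorem 1.* First suppose $\iota(\mathbb S^n_+)$ is a face of $\mathcal K$, and let $1\le j\le n/2$. Take $Z$ and $V$ from Lemma 4. The subspace $\iota(\mathbb S(V))$ is the span of a face of $\mathcal K$. By Lemma 5, at some point near that face every $Z$-balanced cut has

$$
\operatorname{rank}H_{IJ}\ge\tfrac18j(3n+1-4j)\ge\tfrac18j(n+1). \tag{4}
$$

Lemma 2 gives the same bound for $\operatorname{fr}(H)$. Now take $j=\lfloor n/2\rfloor$.

If the face belongs to $\mathcal K^*$, apply this argument to the admissible scaling $-f'(z)\mapsto H(z)^{-1}$ of $\mathcal K^*$. By Lemma 1(4), the bound (4) passes back to $H$. ∎

By (4), an admissible scaling of the form diagonal plus low rank needs rank $\Omega(nj)$ near a generic matrix of corank $j$. This is the order used in [TK02, ZL17].

Theorem 1 applies to matrix versions of all three cones of [CG23]:

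$$
\{X\succeq0,\ \det(X)^{1/n}\ge\|w\|\},\qquad
\{X\succeq0,\ \det(X)^{1/n}\ge w\},\qquad
\operatorname{cl}\{u\ge\operatorname{tr}X(\ln X-\ln Y)\}.
$$

In the first two, the conditions $Xe_1=0$ and $w=0$ define a face isomorphic to $\mathbb S^{n-1}_+$. In the third, $X=0$ and $u=0$ define a face isomorphic to $\mathbb S^n_+$. In each case the LDL factor needs $\Omega(n^4)$ entries, the same order as with no augmentation.

### 4.2 Storage before factorization

For the form (2), we can also bound the number of entries before any fill-in occurs.

**Theorem 2.** Let $H(\cdot)$ be an admissible scaling of $\mathbb S^n_+$ in any basis, and let $N=T(n)$. Suppose each $H(z)$ is a symmetric matrix $D(z)$ with at most $\Delta N$ off-diagonal nonzeros plus a matrix of rank at most $\rho$. With $b=2\Delta+1$,

$$
b>n/4\qquad\text{or}\qquad b\rho\ge n^2/32 .
$$

In particular, the storage $N(\Delta+1+\rho)$ is at least $nN/8$.

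*Proof.* See Appendix A. ∎

### 4.3 Sparse semidefinite cones

For a graph $G$, let $\pi_G$ keep the diagonal of a matrix and its entries on the edges of $G$. Let $\mathcal C_G$ be the image of the semidefinite cone under $\pi_G$. Its dual is the cone of semidefinite matrices with pattern $G$.

If $G$ has treewidth $\tau$, chordal conversion [FKMN01] gives a barrier for $\mathcal C_G$ with front size at most $T(\tau+1)$. One sums $-\ln\det$ over the maximal cliques of an optimal chordal extension and minimizes over the fill entries. On a planar graph one might hope for less, since the cone has only a few coordinates per vertex.

Let $G_n$ be the triangular grid with vertices $(i,l)$, $1\le i\le l\le n$, and triangles $\{(i,l),(i+1,l),(i,l-1)\}$ for $i<l$. The idea of using these triangles to force linear relations is due to Colin de Verdière [CdV98].

**Corollary 1.** If $G$ has $G_n$ as a minor, the conclusion of Theorem 1 holds for $\mathcal C_G$ and $\mathcal C_G^*$. In particular, if $G$ is planar with treewidth $\tau$, every admissible scaling of either cone has front size $\Omega(\tau^2)$ at some point.

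*Proof.* Define $w_{ii}=e_i$ and $w_{il}=w_{i+1,l}+w_{i,l-1}$ in $\mathbb R^n$. Let $W$ have row $w_{il}^\top$ at every vertex in the branch set of $(i,l)$, and zero rows elsewhere. Put $\mathcal F=\{\pi_G(WXW^\top):X\succeq0\}$.

The support of $w_{il}$ is exactly $\{i,\dots,l\}$. The diagonal entries $w_{il}^\top Xw_{il}$ therefore determine $X$, by induction on $l-i$. So $\mathcal F$ is isomorphic to $\mathbb S^n_+$.

Let $Y$ be the Gram matrix of vectors $y_v$, and suppose $\pi_G(Y)\in\mathcal F$. The specified entries determine every $\|y_v\|$, and $\|y_u-y_v\|$ on every edge. Hence $y$ is constant on each branch set and zero elsewhere. The specified entries then determine the Gram matrix of each triangle, which forces $y_{il}=y_{i+1,l}+y_{i,l-1}$. Thus $Y=WXW^\top$ for some $X\succeq0$. The preimage of $\mathcal F$ in the semidefinite cone is therefore a face, so $\mathcal F$ is a face of $\mathcal C_G$ and Theorem 1 applies.

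The branch sets $\{(2i-l,l),(2i-l+1,l)\}$ exhibit $G_n$ as a minor of a $2n\times2n$ square grid. A planar graph of treewidth $\tau$ has a square grid minor of side $\Omega(\tau)$ [RST94]. ∎

## 5 Spectral Cones

Faces give no useful bound for a strictly convex cone, such as a Schatten norm cone. We now use the curvature of the boundary instead.

### 5.1 The bend number

Let $\mathbb E=\mathbb R^m\times\mathbb S^n$, with the trace inner product on $\mathbb S^n$. An orthogonal matrix $Q$ acts by $Q\cdot(t,X)=(t,QXQ^\top)$. A proper cone $\mathcal K\subset\mathbb E$ is *spectral* if it is invariant under this action.

**Definition 3 (Bend Number).** Let $(t,\operatorname{Diag}\lambda)\in\mathcal K$ and $(t',\operatorname{Diag}\sigma)\in\mathcal K^*$ be orthogonal to each other. The *bend* of this pair is the least number of indices whose deletion leaves the planar points $p_i=(\lambda_i,\sigma_i)$, $i\in[n]$, on one line. The *bend number* $k(\mathcal K)$ is the largest bend of such a pair.

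We always have $0\le k\le n-2$. For $\mathbb S^n_+$ the points lie on the two axes, so $k=\lfloor n/2\rfloor$ when $n\ge3$.

For the Schatten cone $\{t\ge\|X\|_p\}$ with $1<p<\infty$, positive eigenvalues give $\sigma_i\propto\lambda_i^{p-1}$. Hence $k=n-2$ unless $p=2$, where $k=0$. The root-determinant, log-determinant and von Neumann entropy cones also have $k=n-2$, since their points can be placed on a hyperbola or a logarithmic curve.

**Theorem 3.** Let $\mathcal K\subset\mathbb R^m\times\mathbb S^n$ be a spectral cone with bend number $k$, and let $n\ge35$.

i) In every basis, every barrier $f$ of $\mathcal K$ satisfies

$$
\operatorname{fr}(f)\ \ge\ \frac{nk}{1152}-\frac{m+2}{24}.
$$

ii) If $k=0$, membership in $\mathcal K$ depends only on $t$, $\operatorname{tr}X$ and $\operatorname{tr}X^2$. In orthonormal coordinates, $\mathcal K$ then has an LHSCB whose Hessian has the form (2), with $D$ a multiple of the identity and at most $m+2$ dense vectors.

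iii) Suppose $\partial\mathcal K\setminus\{0\}$ is $C^3$ and its second fundamental form vanishes only in the radial direction. Then $\mathcal K$ has an LHSCB of the same form with at most $n(k+1)+m$ dense vectors.

Part i) assumes neither self-concordance, homogeneity nor invariance of $f$. Together with iii), it shows that the least front size of a smooth, positively curved spectral cone is $\Theta(nk)$ when $k\ge1$ and $m$ is fixed. The same holds without smoothness when $k$ is of order $n$, since the Hessian has order $O(n^2)$.

Every intermediate order occurs. Let $\psi(x)=x^2+\max(x-1,0)^6$ and $5\le q\le n$, and take the cone over $\{\operatorname{tr}\psi(X)\le q\}$. It satisfies the hypothesis of iii). Fewer than $q$ eigenvalues can exceed $1$, and all other points lie on one line, so $k\le q$. Taking $\lfloor q/5\rfloor$ distinct eigenvalues in $(1,2)$, and the others distinct and below $1$, gives $k\ge\lfloor q/5\rfloor$.

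We prove i) in the rest of this section. Parts ii) and iii) are proved in Appendix B.

### 5.2 From a barrier to the boundary

For any proper cone, consider the complementarity set

$$
\mathcal N=\{(x,s)\in\mathcal K\times\mathcal K^*:\langle x,s\rangle=0\}.
$$

Choose an inner product, use it to identify the space with its dual, and let $\Pi$ be the projection onto $\mathcal K$. By Moreau's decomposition, $w\mapsto(\Pi w,\Pi w-w)$ is a bi-Lipschitz parametrization of $\mathcal N$.

Two inner products give parametrizations that differ by a bi-Lipschitz map. Such a map preserves null sets and has an invertible derivative almost everywhere. So $\mathcal N$ has a tangent space at almost every point, independently of the inner product.

**Lemma 6.** Let $f$ be a barrier, and let $(I,J)$ be a cut with $\operatorname{rank}f''(z)_{IJ}\le r$ for all $z$. Then at almost every point of $\mathcal N$ the tangent space has defect at most $2r$.

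*Proof.* Use the inner product in which the basis is orthonormal. For $\mu>0$, let $u_\mu(w)$ minimize $\mu f(x)+\frac12\|x-w\|^2$. The map $u_\mu$ is $1$-Lipschitz, and $u_\mu'=(\mathrm{Id}+\mu f''(u_\mu))^{-1}$. By Lemma 1(4), every minor of order $r+1$ of $(u_\mu')_{IJ}$ vanishes.

For $x\in\operatorname{int}\mathcal K$, monotonicity of $f'$ gives

$$
\langle w-u_\mu,x-u_\mu\rangle=\mu\langle f'(u_\mu),x-u_\mu\rangle\le\mu\langle f'(x),x-u_\mu\rangle .
$$

So $u_\mu(w)$ stays bounded as $\mu\to0$, and every limit point satisfies the variational inequality that defines $\Pi w$. Hence $u_\mu\to\Pi$ locally uniformly.

When uniformly Lipschitz maps converge locally uniformly, each minor of their Jacobians converges weakly-$*$ to the corresponding minor of the limit [Dac08, Thm. 8.20]. Thus $\operatorname{rank}\Pi'_{IJ}\le r$ almost everywhere. The tangent space is the image of the graph of $\Pi'$ under $(a,b)\mapsto(b,b-a)$, so Lemma 1(2) and 1(4) apply. ∎

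The set $\mathcal N$ has all the symmetries of the cone, even when $f$ has none. We use them to rebuild $\mathbb S(V)$, up to a small error, from twelve rotated copies of one tangent space.

### 5.3 The lower bound

*Proof of Theorem 3 i).* Assume $k\ge1$. For each cut, let $r=\max_z\operatorname{rank}f''(z)_{IJ}$. From now on $\Pi$ and orthogonality refer to the invariant inner product of $\mathbb E$. Defects are still taken in the given basis on the first factor of $\mathbb E\times\mathbb E$, and in the dual basis on the second.

*Step 1: choice of a point.* The map $\Pi$ commutes with every $Q$. Taking $Q$ to be a diagonal sign matrix shows that $\Pi$ preserves the subspace $\mathbb D$ of points whose matrix part is diagonal.

Non-collinearity is an open condition. So the points $w\in\mathbb D$ for which $(\Pi w,\Pi w-w)$ has bend $k$ form a nonempty open subset of $\mathbb D$, and their rotations form a set of positive measure in $\mathbb E$.

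By Lemma 6 and Fubini's theorem, we can choose such a $w$, with distinct eigenvalues and with $\Pi$ differentiable at $w$, whose tangent space $\Lambda$ satisfies

$$
\operatorname{def}(Q\cdot\Lambda)\le2r \tag{5}
$$

for every cut and almost every $Q$. The defect is lower semicontinuous in $Q$, so (5) holds for all $Q$. The eigenvalues of $w$ are $\lambda_i-\sigma_i$, so the points $p_i$ are distinct.

*Step 2: the tangent space.* Rotation in the $(i,l)$ plane gives the tangent vector

$$
(p_i-p_l)\otimes E_{il}:=\big((\lambda_i-\lambda_l)E_{il},\ (\sigma_i-\sigma_l)E_{il}\big).
$$

These rotations account for all off-diagonal perturbations of $w$, and $\Pi$ preserves $\mathbb D$. As in the usual differentiation of spectral functions [LS01], we obtain

$$
\Lambda=\Lambda_{\mathbb D}\oplus\bigoplus_{i<l}\mathbb R\,(p_i-p_l)\otimes E_{il},\qquad\Lambda_{\mathbb D}\subset\mathbb D\times\mathbb D. \tag{6}
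$$

*Step 3: intersecting three copies.* Repeatedly remove non-collinear triples until the remaining points are collinear. This removes at least $k$ points, so we can select $\lceil k/18\rceil$ disjoint non-collinear triples. Let $S$ be their union and $j=|S|$. Since $k\le n-2$,

$$
k/6\le j\le(n+15)/6\le n/2 .
$$

Let $V=\operatorname{span}\{e_i:i\notin S\}$ and $v=n-j$. Let $R$ be the permutation matrix that cycles each triple and fixes the other indices, and put

$$
\Lambda_0=\Lambda\cap(R\cdot\Lambda)\cap(R^2\cdot\Lambda).
$$

All three spaces have the form (6), so the intersection can be computed block by block.

- If $i,l\notin S$, the three lines in the block of $E_{il}$ coincide.
- If $i$ belongs to a triple $\{i,i',i''\}$ and $l\notin S$, the three lines have directions $p_i-p_l$, $p_{i'}-p_l$ and $p_{i''}-p_l$. They cannot all coincide, because the triple is not collinear. This block of $\Lambda_0$ is zero.

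*Step 4: projecting to one factor.* A vertical line and a horizontal line share at most one of the points $p_i$. So among the indices outside $S$, either no value of $\lambda$ or no value of $\sigma$ occurs more than $(v+1)/2\le2v/3$ times. Let $L'$ be the projection of $\Lambda_0$ to the first factor in the first case, and to the second factor otherwise.

Apply the grouping rule to the classes of equal values. It splits $V$ into coordinate subspaces $U\oplus U'$ such that no value occurs on both sides and $u=\dim U$ lies in $[v/3,v/2]$. By Step 3,

$$
\operatorname{span}\{ab^\top+ba^\top:a\in U,\ b\in U'\}\ \subset\ L'\ \subset\ \mathbb R^m\times\big(\mathbb S(V)\oplus\mathbb S(V^\perp)\big). \tag{7}
$$

By (5) and Lemma 1, $\operatorname{def}(Q\cdot L')\le6r$ for all $Q$.

*Step 5: adding four copies.* Write $V=\mathbb R^u\times\mathbb R^u\times\mathbb R^{v-2u}$. Let $C_1:\mathbb R^u\to\mathbb R^{v-2u}$ be surjective, and let $C_2$ be the nilpotent Jordan block of order $u$. Consider the $u$-dimensional subspaces

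$$
U_1=\{(a,0,0)\},\quad U_2=\{(0,a,0)\},\quad U_3=\{(a,a,C_1a)\},\quad U_4=\{(a,C_2a,0)\}.
$$

Suppose $X\in\mathbb S(V)$ leaves all four invariant. The first two make $X$ block diagonal, with blocks $X_1,X_2,X_3$. The third gives $X_2=X_1$ and $X_3C_1=C_1X_1$. The fourth makes $X_1$ commute with $C_2$, so $X_1$ is triangular Toeplitz as well as symmetric, and hence scalar. Therefore $X$ is scalar on $V$.

Choose orthogonal matrices $Q_1,\dots,Q_4$ that preserve $V$ and satisfy $Q_aU=U_a$. Put $L=\sum_aQ_a\cdot L'$. A matrix in $\mathbb S(V)$ is orthogonal to the left side of (7) exactly when it leaves $U$ invariant. So the four rotated copies of that left side span the traceless part of $\mathbb S(V)$.

Thus $L$ contains this traceless part and lies in the right side of (7). The two differ in dimension by $T(j)+m+1$. Lemma 1(1) and 1(3) now give, for every cut and every $Q$,

$$
\operatorname{def}\mathbb S(QV)\le24r+T(j)+m+2 .
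$$

*Step 6: conclusion.* Apply Lemma 4 to the inclusion $\mathbb S^n\to\mathbb E$, written in the basis of the factor chosen in Step 4. This gives a set $Z$. Lemma 2 gives a $Z$-balanced cut with $r\le\operatorname{fr}(f)$. Every subspace of codimension $j$ has the form $QV$, so

$$
24\operatorname{fr}(f)+m+2\ \ge\ \tfrac18j(3n+1-4j)-T(j)=\tfrac18j(3n-3-8j).
$$

For $n\ge35$ we have $3n-3-8j\ge5n/3-23\ge n$. The right side is therefore at least $jn/8\ge nk/48$. ∎

## 6 Conclusion

We have shown that the dense Newton systems of the standard matrix cones are forced by the cones themselves. Among spectral cones with a fixed number of scalar variables, only those of second-order type have barriers of bounded front size. All others need front size $\Omega(nk)$, and this is sharp for smooth, positively curved cones and whenever $k$ is of order $n$. A semidefinite face rules out sparse factorizations of approximate Hessians as well.

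We have not optimized the constants, and the construction in Theorem 3 iii) does not control the barrier parameter. We do not know whether the order $nk$ is attained for every nonsmooth cone with $0<k\ll n$, or whether the storage bound of Theorem 2 is sharp.

## A Proof of Theorem 2

Assume $b\le n/4$ and set $j=\lfloor n/(4b)\rfloor$, so that $n/(8b)\le j\le n/4$. Let $L=\mathbb S(V)$ with $V$ generic of codimension $j$. Approach the face spanning $L$ as in Lemma 5, along a sequence on which the pattern of $D$ is constant.

Let $Y$ be the set of rows of $D$ with at most $2\Delta$ off-diagonal nonzeros. Then $|Y|\ge N/2$, so $|Y|=T(\gamma)$ with $\gamma\ge5n/8$. By Lemma 3, the image of $\mathbb R^Y$ in $\mathbb S^n/L$ has dimension at least

$$
j\gamma-\tfrac12j(j-1)\ge jn/2 .
$$

We can therefore choose $J\subset Y$ with $|J|=\lceil jn/2\rceil$ and $L\cap\mathbb R^J=0$.

Let $I$ consist of the indices that are neither in $J$ nor adjacent to $J$ in the pattern. Then $D_{IJ}=0$ and $N-|I|\le b|J|$. Writing $|I|=T(\alpha)$, we get

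$$
n-\alpha\le2b|J|/n\le2bj\le n/2,
$$

so $\alpha\ge j$. Lemmas 5 and 3 give

$$
\rho\ge\big[T(n-j)-(N-|I|-|J|)\big]-T(\alpha-j)=|J|-j(n-\alpha)\ge\frac{|J|}2\ge\frac{n^2}{32b}.
$$

In both cases of the theorem $b/2+\rho\ge n/8$, which gives the storage bound. ∎

## B Proof of Theorem 3 ii) and iii)

Suppose $H\succ0$ has an eigenvalue $a$ whose eigenspace has codimension at most $\rho$. Take $D=a\,\mathrm{Id}$, and let $B_\pm B_\pm^\top$ be the positive and negative parts of $H-D$. Then (2) holds with at most $\rho$ dense vectors. In both parts it therefore suffices to find a large eigenspace.

**ii)** Let $w$ have distinct eigenvalues. Since $k=0$, the matrix part of $\Pi w$ is a linear combination of the matrix part of $w$ and $\mathrm{Id}$. So the gradient $w-\Pi w$ of $\frac12\operatorname{dist}^2(w,\mathcal K)$ is orthogonal to $\Omega w$ for every skew operator $\Omega$ on $\mathbb E$ that vanishes on $\mathbb R^m\times\mathbb R\,\mathrm{Id}$. By continuity this holds for all $w$.

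Hence $\mathcal K$ is invariant under all rotations of the space of traceless matrices. Membership depends only on $t$, $\operatorname{tr}X$ and $\operatorname{tr}X^2$.

The universal barrier [NN94, Section 2.5] is an LHSCB that inherits every orthogonal symmetry of $\mathcal K$. Its Hessian at $(t,X)$ therefore commutes with all orthogonal maps that fix $\mathbb R^m\times\operatorname{span}\{\mathrm{Id},X\}$ pointwise. So it is scalar on the orthogonal complement of that subspace, which has codimension at most $m+2$.

**iii)** By averaging, choose an invariant $c\in\operatorname{int}\mathcal K^*$. Its matrix part is scalar. Let $\ell(z)=\langle c,z\rangle$ and $\mathcal B=\mathcal K\cap\{\ell=1\}$.

The function $\delta(z)=\operatorname{dist}(z,\partial\mathcal K)$ is concave, homogeneous and invariant on $\mathcal K$. For small $\epsilon>0$ it is $C^3$ up to the boundary near $\mathcal B\cap\{\delta\le2\epsilon\}$ [GT01, Lemma 14.16]. Take a smooth, convex, nonincreasing function $\chi$ on $(0,\infty)$ that equals $-\ln$ near $0$ and is constant on $[\epsilon,\infty)$. On the relative interior of $\mathcal B$, put

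$$
\phi(z)=\chi(\delta(z))+\|z\|^2 .
$$

Near the boundary, for $h\in\ker\ell$, set $a=|\delta'[h]|/\delta$ and $b=-\delta''[h,h]/\delta\ge0$. Then

$$
\phi''[h,h]=a^2+b+2\|h\|^2,\qquad
|\phi'[h]|\le a+C\|h\|,\qquad
|\phi'''[h,h,h]|\le2a^3+3ab+C\|h\|^3/\delta .
$$

The curvature hypothesis makes $\delta'[h]^2-\delta''[h,h]$ positive definite on $\ker\ell$ at the boundary of $\mathcal B$. By compactness, $\|h\|^2/\delta\le C'(a^2+b)$ nearby. Hence

$$
|\phi'[h]|\le C''\phi''[h,h]^{1/2},\qquad|\phi'''[h,h,h]|\le C''\phi''[h,h]^{3/2}.
$$

On the compact remainder of $\mathcal B$ the same bounds hold, because $\phi''[h,h]\ge2\|h\|^2$. So a multiple of $\phi$ is a self-concordant barrier for $\mathcal B$. By the conic hull construction [NN94, Prop. 5.1.4], there are $c_1,c_2>0$ such that

$$
f(z)=c_1\phi\big(z/\ell(z)\big)-c_2\ln\ell(z)
$$

is an LHSCB for $\mathcal K$. It is invariant, and its gradient is a linear combination of $\nabla\delta(z)$, $z$ and $c$.

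Let $z=(t,\operatorname{Diag}x)$ be an interior point with distinct $x_i$, and let $\operatorname{Diag}g$ be the matrix part of $f'(z)$. Differentiating $f'(Q\cdot z)=Q\cdot f'(z)$ gives

$$
f''(z)E_{il}=\frac{g_i-g_l}{x_i-x_l}\,E_{il},\qquad i\ne l.
$$

If $\delta(z)>\epsilon\ell(z)$, the term $\nabla\delta$ is absent and all the points $(x_i,g_i)$ are collinear. Otherwise $(z-\delta\nabla\delta,\nabla\delta)$ is a pair as in Definition 3, and the points $(x_i,g_i)$ are an affine image of its points $p_i$.

In both cases at least $n-k$ of the points are collinear. So $f''(z)$ has an eigenspace of dimension at least $\binom{n-k}2$, whose codimension is at most $n(k+1)+m$. This property is closed and invariant under rotations, so it holds at every interior point. ∎
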